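# Sharp Berry-Esséen bounds of frequency polygons for slowly ϕ-mixing stationary samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a nonuniform Berry-Esséen bound for the frequency polygon of a stationary ϕ-mixing sample, centered at its mean, with no condition on the mixing rate. Suppose that the density is continuous and positive near the point considered, that $\phi(k)=O(k^{-\rho})$ for some $\rho>0$, and that the bin width is of order $n^{-\beta}$ with $0<\beta<1$. Then the rate of uniform asymptotic normality is $O(n^{-\min\{\rho,(1-\beta)/2\}})$, and the exponent cannot be improved in this class. If $\rho>(1-\beta)/2$ and the observations do not cluster in short intervals, we also find the exact asymptotic constant.

**MSC:** 60F05; 62G07; 62G20

**Keywords:** Berry-Esséen bound; nonuniform bound; ϕ-mixing; frequency polygons; exact constant

## 1 Introduction

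Let $\{X_i\}$ be a strictly stationary sequence, indexed without loss of generality by $\mathbb Z$. Put $\mathcal F_j=\sigma(X_i,i\le j)$ and

$$\phi(k)=\sup\{|P(B|A)-P(B)|:\ A\in\mathcal F_0,\ P(A)>0,\ B\in\sigma(X_i,i>k)\}.$$

The sequence is ϕ-mixing if $\phi(k)\to0$. This notion goes back to Dobrushin [1].

We next recall the estimator. Let $b_n>0$ be the bin width and $I_k=[(k-1)b_n,kb_n)$. Given $x$, let $k_0$ be the integer for which $\theta_n(x):=\frac12-k_0+x/b_n$ lies in $[0,1)$. The frequency polygon (see Scott [2]) is

$$\widehat f(x)=\frac1{nb_n}\sum_{i=1}^nY_i,\qquad Y_i=(1-\theta_n(x))\mathbf 1\{X_i\in I_{k_0}\}+\theta_n(x)\mathbf 1\{X_i\in I_{k_0+1}\}.$$

With $\Phi$ the standard normal distribution function, write

$$\sigma_n^2(x)=\operatorname{Var}\widehat f(x),\quad S_n=\frac{\widehat f(x)-E\widehat f(x)}{\sigma_n(x)},\quad F_n(u)=P(S_n<u),\quad \Delta_n(x)=\sup_u|F_n(u)-\Phi(u)|.$$

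Asymptotic normality of $\widehat f(x)$ under mixing was studied by Carbon et al. [3] and El Machkouri [4]. Huang and Xing [5] bounded $\Delta_n(x)$ for ϕ-mixing samples. For bin widths of order $n^{-1/5}$ their rate is $O(n^{-1/6+5\epsilon/3})$. They assume $\phi(k)=O(k^{-\rho})$ with $\rho>(7-58\epsilon)/(36\epsilon)$ and $0<\epsilon<57/1650$, which forces $\rho>4$. Yang and Hu [6] have a similar rate for kernel estimators.

For ordinary partial sums, the closest result is that of Rio [7], who obtained the rate $n^{-1/2}$ for bounded stationary sequences with $\sum k\phi(k)<\infty$. Under linear growth of the variance, Hafouta and Leppänen [8] obtain this rate in the quadratic Wasserstein distance for bounded variables with $\sum k^2\phi(k)<\infty$. Williams and Hafouta [9] obtain $n^{-1/2+\epsilon}$ without stationarity, under polynomial mixing of high order. For the physical dependence measure, which is a different notion of dependence, Jirak [10] proves a nonuniform bound under a sharp condition, and Wasserstein bounds and lower bounds below the critical exponent.

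The ϕ-mixing results just cited all need at least summable coefficients. We give a bound for every stationary ϕ-mixing sequence and show that it has the exact order for regularly and slowly decaying coefficients. At a point of positive continuous density, with $b_n\asymp n^{-1/5}$ and $\phi(k)=O(k^{-\rho})$, the worst-case rate is exactly $n^{-\min\{\rho,2/5\}}$. We also extend Esseen's asymptotic formula [11, 12] for independent sums to frequency polygons, under a no-clustering condition and a mixing rate above the critical one.

Several ideas in the proof are classical. Replacing blocks by Gaussian variables, and estimating concentration by the unknown distance itself, follows Bergström [13], Bolthausen [14] and Rio [7]. Lemma 3.2 adapts arguments of Ibragimov [16] and Peligrad [17]. The sharp smoothing is that of Prawitz [18] and of Beurling (see Vaaler [19]). Condition (A4) and its use for Poisson limits are in the spirit of Leadbetter [20]. Our lower bound works through a third cumulant, as does an example in [10]. The step that permits slow mixing is to use the mixing coefficient only for characteristic functions, and to carry the estimate to complex arguments by interpolation.

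The letters $c,C$ denote positive constants that may change between occurrences. The results are stated in Section 2 and proved in Section 3.

## 2 Main results

We use the following assumptions.

**(A1)** $\{X_i\}$ is strictly stationary and ϕ-mixing.

**(A2)** $X_0$ has a density $f$ that is continuous and positive on a neighbourhood of a compact interval $J$, which may be a single point.

**(A3)** $b_n\to0$ and $nb_n\to\infty$.

**(A4)** For each fixed $k\ge1$, $P(X_0\in I,X_k\in I)=o(|I|)$ as $|I|\to0$, uniformly over intervals $I$ that meet $J$.

Assumption (A4) holds if each pair $(X_0,X_k)$ has a bounded density. It is needed only for Theorem 2.3. Let $g_0\ge1$ be an integer with $\phi(g_0)\le1/1600$. Fix $0<\kappa\le1/4$ and set

$$B_n=\max_{1\le k\le n}\Big(\frac kn\Big)^{1/2}\Big\{\min\Big(k,\frac nk\Big)\Big\}^{\kappa}\phi(k).\tag{2.1}$$

Since $B_n\le\max_{k\le n}(k/n)^{1/2-\kappa}\phi(k)$, (A1) implies $B_n\to0$.

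**Theorem 2.1** *Assume (A1) and let $q\ge0$ be an integer. Whenever $nb_n\sigma_n(x)\ge1$,*

$$|F_n(u)-\Phi(u)|\le\frac{C}{(1+|u|)^q}\Big\{\frac1{nb_n\sigma_n(x)}+B_n\Big\},\qquad u\in\mathbb R,\tag{2.2}$$

*where $C$ depends only on $\kappa$, $q$ and $g_0$.*

**Corollary 2.1** *Assume (A1)–(A3). For all large $n$, all $x\in J$ and all $u$,*

$$|F_n(u)-\Phi(u)|\le C(1+|u|)^{-q}\{(nb_n)^{-1/2}+B_n\}.\tag{2.3}$$

*In particular, if $\phi(k)=O(k^{-\rho})$ with $\rho>0$ and $b_n\asymp n^{-\beta}$ with $0<\beta<1$, then*

$$\sup_{x\in J}\Delta_n(x)=O\big(n^{-\min\{\rho,(1-\beta)/2\}}\big).\tag{2.4}$$

**Theorem 2.2** *Assume (A3). Let $a_k>0$ decrease to $0$, with $k^\gamma a_k$ nondecreasing for some $\gamma<1/2$. Every sequence satisfying (A1), (A2) and $\phi(k)\le a_k$ has*

$$\sup_{x\in J}\Delta_n(x)=O\big((nb_n)^{-1/2}+a_n\big).$$

*Conversely, there is such a sequence, with $J=\{0\}$ and satisfying (A4), for which*

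$$\Delta_n(0)\ge c\{(nb_n)^{-1/2}+a_n\}\tag{2.5}$$

*for infinitely many $n$. If $a_k=k^{-\rho}$ with $0<\rho<1/2$ and $b_n\asymp n^{-\beta}$ with $0<\beta<1$, the sequence can be chosen so that (2.5) holds for all large $n$.*

For $\theta\in[0,1]$ let $\mu_l=(1-\theta)^l+\theta^l$. Let $h=1/d$ if $\theta$ is rational with reduced denominator $d$, and $h=0$ if $\theta$ is irrational.

**Theorem 2.3** *Assume (A1)–(A4) and $B_n=o((nb_n)^{-1/2})$. Let $x_n\in J$ satisfy $\theta_n(x_n)\to\theta$, and put $\nu_n=nb_nf(x_n)$.*

(i) *At $x=x_n$ we have $(nb_n\sigma_n(x_n))^2\sim\mu_2\nu_n$ and, uniformly in $u$,*

$$\Big|\sqrt{\mu_2\nu_n}\,\{F_n(u)-\Phi(u)\}-\frac{\mu_3}{6\mu_2}(1-u^2)\Phi'(u)\Big|\le\frac h2\Phi'(u)+o(1).\tag{2.6}$$

(ii) *If $\theta$ is irrational, or if $\theta_n(x_n)=\theta$ for all $n$, then*

$$\sqrt{\nu_n}\,\Delta_n(x_n)\to\frac{\mu_3+3h\mu_2}{6\sqrt{2\pi}\,\mu_2^{3/2}}.\tag{2.7}$$

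(iii) *If $J$ has positive length, then*

$$\sup_{x\in J}\sqrt{nb_nf(x)}\,\Delta_n(x)\to\frac2{3\sqrt{2\pi}}.$$

**Remark 2.1** Let $b_n\asymp n^{-1/5}$ and assume (A1) and (A2). The rate in [5] approaches $n^{-1/6}$ as $\rho\to\infty$, whereas (2.4) is already faster for every $\rho>1/6$. The independent-sample rate $n^{-2/5}$ is guaranteed by $\phi(k)=O(k^{-\rho})$ if and only if $\rho\ge2/5$. Under (A4), Theorem 2.3 applies for every $\rho>2/5$.

**Remark 2.2** The exponent in (2.4) is optimal for all $\rho$ and $\beta$. This follows from Theorem 2.2 when $\rho<1/2$, and otherwise from (2.7) for an independent sample at $x=0$. We do not claim that (2.3) is sharp for every function $\phi$. For instance, $\phi(k)\asymp k^{-1/2}$ gives $B_n\asymp n^{-1/2+\kappa/2}$, and the extra power matters if $b_n$ decays more slowly than every power of $n$.

**Remark 2.3** The proof of Theorem 2.1 uses only that $Y_i$ is a function of $X_i$, the same for all $i$, with values in $[0,1]$. With $nb_n\sigma_n(x)$ read as the standard deviation of $\sum Y_i$, it also covers histograms and, after an affine change, estimators with bounded kernels.

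## 3 Proofs

Up to Lemma 3.10 only (A1) is assumed, and constants depend only on $\kappa,q,g_0$. We write $\|\cdot\|$ for the essential supremum and use regular conditional distributions. A dyadic number is one of $1,2,4,\dots$.

Let $\zeta$ be measurable with respect to $\sigma(X_i,i>j+k)$, and let $\zeta'$ be $\mathcal F_j$-measurable. The standard mixing inequalities (see [15]) are

$$\|E(\zeta|\mathcal F_j)-E\zeta\|\le2\phi(k)\|\zeta\|,\qquad|\operatorname{Cov}(\zeta',\zeta)|\le2\phi^{1/2}(k)\|\zeta'\|_2\|\zeta\|_2,\tag{3.1}$$

the first also for complex $\zeta$. Put

$$T_m=\sum_{i=1}^m(Y_i-EY_i),\qquad V(m)=ET_m^2,\qquad\tau=\inf\{m:V(m)\ge400g_0^2\}.$$

Thus $V(n)=(nb_n\sigma_n(x))^2$. Call an integer $p$ *admissible* if $\max(\tau,nB_n^2)\le p\le n$. For such $p$ define

$$N=n/p,\qquad\eta=B_n\sqrt N\le1,\qquad w(L)=\min(L,N/L)\quad(1\le L\le N).$$

By (2.1), for integers $1\le k\le N$,

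$$\phi(kp)\le\eta\,k^{-1/2}w(k)^{-\kappa}.\tag{3.2}$$

For each $\delta>0$, the sum of $w(L)^{-\delta}$ over dyadic $L\le N$ is bounded independently of $N$.

**Lemma 3.1** *Let $H$ be analytic on a closed disc of radius $2r$. Suppose $|H|\le A$ on the disc and $|H|\le a$ on a diameter. Then $|H|\le a^{1/3}A^{2/3}$ on the concentric disc of radius $r$.*

*Proof* We may assume $a\le A$. In either half-disc, the harmonic measure of the diameter at $z$ is $2\vartheta/\pi-1$, where $\vartheta$ is the angle that the diameter subtends at $z$. In the smaller disc $\vartheta\ge2\arctan2>2\pi/3$. The maximum principle for $\log|H|$ gives the claim. □

**Lemma 3.2**

(i) *If $V(a)\ge800V(g_0)$, then $V(m)\ge\frac12(m/a)^{1/2}V(a)$ for $m\ge a$. This applies to every $a\ge\tau$.*

(ii) *For all $m\ge1$, $E\big[\exp\{c\max_{j\le m}|T_j|/(1+V(m)^{1/2})\}\,\big|\,\mathcal F_0\big]\le2$.*

(iii) *If $p$ is admissible, then $c(m/p)V(p)\le V(m)\le C(m/p)V(p)$ for $p\le m\le n$.*

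*Proof* (i) Shifting a block by $g$ places changes its sum by a difference of two sums of length $g$. Hence (3.1) gives

$$|V(a+a')-V(a)-V(a')|\le2\phi^{1/2}(g)\{V(a)+V(a')\}+4\sqrt{V(a)V(g)}.\tag{3.3}$$

For $g=g_0$ the right side is at most $\frac1{10}\{V(a)+V(a')\}+80V(g_0)$. If $V(a)\ge800V(g_0)$, it follows that $V(a+a')\ge0.8V(a)$ and $V(2a)\ge1.7V(a)$. So $V(m)\ge0.8\cdot1.7^jV(a)$ for $2^ja\le m<2^{j+1}a$, which implies the stated bound.

Since $800V(g_0)\le200g_0^2$, we may take $a=\tau$. Then $V(m)\ge200g_0^2$ for all $m\ge\tau$, which proves the last assertion.

(ii) Let $A=g_0+4\max_{j\le m}V(j)^{1/2}$. By (i), $A\le C(1+V(m)^{1/2})$. Discarding $g_0$ summands and using Chebyshev's inequality, we get

$$P(|T_j-T_i|>A\mid\mathcal F_i)\le\tfrac1{16}+\phi(g_0)\le\tfrac14\qquad(0\le j-i\le m).$$

Stopping at the first $j$ with $|T_j|>2A$ gives

$$\tfrac34P\big(\max_{j\le m}|T_j|>2A\mid\mathcal F_0\big)\le P(|T_m|>A\mid\mathcal F_0)\le\tfrac14.$$

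The increments are bounded by 1. Restarting at successive passage times, we obtain $P(\max_{j\le m}|T_j|>l(2A+1)\mid\mathcal F_0)\le3^{-l}$ for integers $l\ge1$, and (ii) follows.

(iii) For $p\le m\le2p$, (i) gives $V(p)/2\le V(m)\le2V(2p)\le8V(p)$. Let $a,a'\in[2^jp,2^{j+1}p]$ with $a+a'\le n$, and write $V(a+a')=(1+\delta)\{V(a)+V(a')\}$. Taking $g=g_0$ in (3.3) gives $|\delta|\le0.15$. Taking $g=2^{\lfloor j/2\rfloor}p$ and using (i) and (3.2) gives $|\delta|\le C2^{-j/8}$.

Split $m$ repeatedly into halves that differ by at most one. The products $\prod_j\{1\pm\min(0.15,C2^{-j/8})\}$ are finite and positive, so (iii) follows. □

In Lemmas 3.3–3.10 an admissible $p$ is fixed, and time is measured in units of $p$. The variables $a,a',m$ now range over $\{j/p:0\le j\le n\}$. Set

$$s^2=V(n)/N,\quad W_m=T_{mp}/s,\quad W(a,m)=W_m-W_a,\quad E_a=E(\cdot\mid\mathcal F_{ap}).$$

Then $S_n=W_N/\sqrt N$. For complex $z$ let

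$$M_m(z)=Ee^{zW_m},\quad D_m(z)=E_0e^{zW_m}-M_m(z),\quad R_m(z)=E_0e^{zW_m}-e^{mz^2/2}.$$

By Lemma 3.2 there is a constant $\lambda\in(0,1]$ such that

$$\|E_0\exp(2\lambda|W_m|/\sqrt L)\|\le2\qquad(m\le L,\ 1\le L\le N).\tag{3.4}$$

Suppose $m=m_1+\dots+m_K$ and $|\operatorname{Re}z|\sqrt{m\vee1}\le2\lambda$. Telescoping and stationarity give, for any complex numbers $\gamma_j$,

$$\Big\|E_0e^{zW_m}-\prod_j\gamma_j\Big\|\le2\sum_j\|E_0e^{zW_{m_j}}-\gamma_j\|\prod_{l>j}|\gamma_l|.\tag{3.5}$$

**Lemma 3.3** *If $|z|\sqrt{m\vee1}\le\lambda$, then $\|D_m(z)\|\le C|z|$. In particular, $\|E_0W_m\|\le C$.*

*Proof* Let $d$ be the supremum of $\|D_m(z)\|/|z|$ over this range. By (3.4), $d\le C\sqrt N<\infty$.

Let $4\le L\le N$, $m\le L$ and $|z|\le2\lambda/\sqrt L$. Split $m$ into at most eight pieces of length at most $\lfloor L/4\rfloor$. Then (3.5) with $\gamma_j=M_{m_j}(z)$ yields $\|D_m(z)\|\le Cd/\sqrt L$.

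For an integer $k\ge1$ with $k+m\le N$, the tower property gives the same bound for $E_0e^{zW(k,k+m)}-M_m(z)$. On the imaginary axis this function is bounded by $2\phi(kp)$. By Lemma 3.1,

$$\|E_0e^{zW(k,k+m)}-M_m(z)\|\le CL^{-1/2}\{\sqrt L\phi(kp)\}^{1/3}d^{2/3}\qquad(|z|\le\lambda/\sqrt L).\tag{3.6}$$

Take $k=L$ dyadic. Cauchy's estimate at $0$ and (3.2) give $\|E_0W(L,L+m)\|\le Cw(L)^{-\kappa/3}d^{2/3}$. Summing over dyadic blocks, we obtain

$$\|E_0W_m\|\le C(1+d^{2/3})\qquad(m\le N).\tag{3.7}$$

Now let $K\ge4$. If $m\le K$, then (3.4) gives $\|D_m(z)\|\le C\sqrt K|z|$. If $m>K$, put $k=\lfloor m/K\rfloor$ and take $|z|=\lambda/\sqrt m$. With $\zeta=E_ke^{zW(k,m)}-M_{m-k}(z)$,

$$D_m(z)=(E_0-E)e^{zW(k,m)}+M_{m-k}(z)D_k(z)+(E_0-E)\big[(e^{zW_k}-1)\zeta\big].$$

The first term is at most $CK^{1/6}d^{2/3}|z|$, by (3.6) with $L=m$. The third is at most $CK^{-1/2}d|z|$, because $\|\zeta\|\le d|z|$ and $E_0|e^{zW_k}-1|\le C|z|\sqrt k$.

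For the second term, $D_k(z)/z$ is bounded by $d$ on the disc of radius $\lambda/\sqrt k$ and equals $E_0W_k$ at $0$. Schwarz's lemma gives $\|D_k(z)/z-E_0W_k\|\le2dK^{-1/2}$. By (3.7) and the maximum principle,

$$d\le CK^{-1/2}d+C\sqrt K(1+d^{2/3}),$$

with $C$ independent of $K$. Choosing $K$ so that $CK^{-1/2}\le1/2$ shows that $d$ is bounded. □

For $1\le L\le N$ define, with $k$ an integer,

$$\varepsilon(L)=\min_{1\le k\le L}\{\sqrt L\phi(kp)+\sqrt{k/L}\}.$$

The choice $k=\lfloor Lw(L)^{-\kappa}\rfloor$ satisfies $w(k)\ge\frac12w(L)^{1-\kappa}$. Using this choice, and then $k=\max(1,\lfloor\eta L\rfloor)$, we get from (3.2)

$$\varepsilon(L)\le Cw(L)^{-\kappa/4},\qquad\varepsilon(L)\le3\sqrt\eta+L^{-1/2}.\tag{3.8}$$

**Lemma 3.4** *Let $1\le L\le a$, $a'\le2L$ and $a+a'\le N$. For real $|t|\le\lambda/(2\sqrt L)$,*

$$\|E_0e^{itW_{a+a'}}-M_{a'}(it)E_0e^{itW_a}\|\le C\varepsilon(L)/\sqrt L.$$

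*Proof* Put $\zeta=e^{itW(a,a+a')}-M_{a'}(it)$. For an integer $1\le k\le L$, the expression equals

$$E_0[e^{itW_{a-k}}E_{a-k}\zeta]+E_0[(e^{itW_a}-e^{itW_{a-k}})E_a\zeta].$$

By (3.1), (3.4) and Lemma 3.3 it is bounded by $2\phi(kp)+Ct^2\sqrt k$. Minimize over $k$. □

For $|z|\sqrt{m\vee1}\le\lambda$, (3.4) gives $|M_m(z)-1|\le\sqrt2-1$. On this disc $\log M_m(z)=\sum_{l\ge2}c_l(m)z^l$ is therefore analytic and bounded by 1. Put $\lambda_1=\lambda/8$.

**Lemma 3.5**

(i) $|EW_m^2-m|\le C\sqrt{m+1}$.

(ii) *Let $l\ge3$ and let $L_0\le m$ be dyadic. Then $c_l(m)/m$ differs from a convex combination of the numbers $c_l(a)/a$, $L_0\le a\le2L_0$, by at most*

$$C(4/\lambda)^l\sum_{L_0\le L\le m,\ L\text{ dyadic}}\varepsilon(L)^{1/3}L^{(l-3)/2}.$$

(iii) *If $|z|\sqrt{m\vee1}\le\lambda_1$, then $\|R_m(z)\|\le C|z|$.*

*Proof* (i) Let $e(m)=EW_m^2-m$, so that $e(N)=0$. By Lemma 3.3,

$$|e(a+a')-e(a)-e(a')|=2|E[W_aE_aW(a,a+a')]|\le C\sqrt{a+1}.$$

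Let $H=\max_m|e(m)|/\sqrt{m+1}$. For $m\le N/2$, taking $a=a'=m$ gives $|e(m)|\le(H/\sqrt2+C)\sqrt{m+1}$. For $m>N/2$, we have $|e(m)|\le|e(N-m)|+C\sqrt{m+1}$, and the first case applies to $N-m$. Thus $H\le H/\sqrt2+2C$.

(ii) Let $a,a'\in[L,2L]$ with $a+a'\le N$. On $|z|\le\lambda/(2\sqrt L)$, the function $M_{a+a'}-M_aM_{a'}$ is bounded by $C/\sqrt L$, by Lemma 3.3. On the imaginary diameter it is bounded by $C\varepsilon(L)/\sqrt L$, by Lemma 3.4. Lemma 3.1 therefore gives

$$|\log M_{a+a'}-\log M_a-\log M_{a'}|\le C\varepsilon(L)^{1/3}L^{-1/2}\qquad(|z|\le\lambda/(4\sqrt L)).$$

By Cauchy's estimates,

$$|c_l(a+a')-c_l(a)-c_l(a')|\le C(4/\lambda)^l\varepsilon(L)^{1/3}L^{(l-1)/2}.$$

Divide by $a+a'$ and halve $m$ repeatedly, as in Lemma 3.2(iii).

(iii) For $m<1$ use (3.4). For $m\ge1$, (ii) with $L_0=1$ and (3.8) give $|c_l(m)|\le C(4/\lambda)^lm^{(l-1)/2}$ for $l\ge3$. With (i) this yields

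$$|\log M_m(z)-mz^2/2|\le C(\sqrt m|z|^2+m|z|^3)\le C|z|.$$

Now apply Lemma 3.3. □

**Lemma 3.6**

(i) *If $|z|\le\lambda_1$ and $|\operatorname{Re}z|\sqrt m\le\lambda$, then $\|R_m(z)\|\le C|z|(1+m|z|^2)$.*

(ii) *There is a constant $t_0\in(0,\lambda_1]$ such that, for $N^{-1/2}\le|t|\le t_0$,*

$$\|R_m(it)\|\le C|t|\{e^{-mt^2/8}+w(t^{-2})^{-\kappa/4}\}.$$

*Proof* (i) Split $m$ into at most $1+Cm|z|^2$ pieces of length at most $\lfloor\lambda_1^2/|z|^2\rfloor$. Apply (3.5) with $\gamma_j=e^{m_jz^2/2}$, and then Lemma 3.5(iii). Every product of the $|\gamma_j|$ is at most $e^{\lambda^2/2}$.

(ii) Let $L=\lfloor\lambda_1^2/t^2\rfloor$ and $\vartheta=e^{-\lambda_1^2/8}$, so that $e^{-Lt^2/2}\le\vartheta^2$. By Lemma 3.5(iii), $|M_L(it)-e^{-Lt^2/2}|\le C|t|$. Hence $|M_L(it)|\le\vartheta$ if $t_0$ is small. For $L\le a\le N-L$, Lemma 3.4 gives

$$\|R_{a+L}(it)\|\le\vartheta\|R_a(it)\|+C|t|\{e^{-at^2/2}+\varepsilon(L)\}.$$

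If $m<2L$, the claim follows from (i). Otherwise write $m=a+jL$ with $L\le a<2L$ and iterate:

$$\|R_m(it)\|\le C|t|\Big[\vartheta^j+\sum_{l=0}^{j-1}\vartheta^{j-1-l}\{\vartheta^{2l}+\varepsilon(L)\}\Big]\le C|t|\{\vartheta^j+\varepsilon(L)\}.$$

Finally, $j\ge mt^2/\lambda_1^2-2$ and $w(L)\ge c\,w(t^{-2})$, so (3.8) completes the proof. □

Let $G$ be centered normal with variance $N$, and define

$$\Delta^*=\sup_u(1+|u|)^q|F_n(u)-\Phi(u)|,\quad Q(v)=(1+|v|)^{-q-2},\quad\Omega(y)=(1+|y|/\sqrt N)^{-q}.$$

By Lemma 3.2(ii), $\Delta^*\le C$.

**Lemma 3.7** *If $\sqrt{m\vee1}\le\ell\le\sqrt N$, then for all $y$,*

$$EQ\Big(\frac{G-y}\ell\Big)\le\frac{C\ell}{\sqrt N}\Omega(y),\qquad EQ\Big(\frac{W_{N-m}-y}\ell\Big)\le C\Big(\frac\ell{\sqrt N}+\Delta^*\Big)\Omega(y).$$

*Proof* We have $\Omega(y+\ell v)\le(1+|v|)^q\Omega(y)$, and the density of $G$ is at most $CN^{-1/2}\Omega$. This gives the first bound. Integration by parts gives

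$$\Big|EQ\Big(\frac{W_N-y}\ell\Big)-EQ\Big(\frac{G-y}\ell\Big)\Big|\le\Delta^*\int|Q'(v)|\Omega(y+\ell v)\,dv\le C\Delta^*\Omega(y).$$

Given $\mathcal F_{(N-m)p}$, the event $|W(N-m,N)|\le C\ell$ has probability at least $1/2$, by (3.4). Hence $EQ((W_{N-m}-y)/\ell)\le CEQ((W_N-y)/\ell)$. □

For a function $\psi$ put

$$\mathcal E(\psi,y)=\int e^{-ity}\psi(t)\{M_N(it)-e^{-Nt^2/2}\}\,dt.$$

**Lemma 3.8** *There is a constant $r_0\ge4$ with the following property. Let $r_0\le r\le\sqrt N/r_0$. Let $\psi$ be smooth and supported in $1/(2r)\le|t|\le2/r$, with $|\psi^{(l)}|\le r^{l+1}$ for $0\le l\le q+2$. Then*

$$|\mathcal E(\psi,y)|\le Cw(r^2)^{-\kappa/13}\big(N^{-1/2}+\Delta^*/r\big)\Omega(y).$$

*Proof* Put $\omega=w(r^2)\ge r_0^2$, $K=128\log\omega$ and $m_0=\lceil Kr^2\rceil$. For large $r_0$ we have $K\ge32$, $m_0\le N$ and $3/r\le t_0$.

Let $j_*=\lfloor N/m_0\rfloor$, $a_j=N-jm_0$ for $0\le j<j_*$, and $a_{j_*}=0$. The lengths $m_j=a_{j-1}-a_j$, $1\le j\le j_*$, lie in $[m_0,2m_0]$. Replacing the blocks by Gaussian variables, starting from the right, gives $\mathcal E(\psi,y)=\sum_{j=1}^{j_*}EH_j(W_{a_j}-y)$, where

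$$H_j(v)=\int e^{itv}\psi(t)e^{-(j-1)m_0t^2/2}\big\{E_{a_j}e^{itW(a_j,a_{j-1})}-e^{-m_jt^2/2}\big\}\,dt.$$

The expression in braces is a shifted copy of $R_{m_j}(it)$.

For $t$ in the support of $\psi$, consider the disc with center $it$ and radius $\lambda/\sqrt{2m_0}\le1/(4r)$. By Lemma 3.6, $R_{m_j}$ is bounded by $CK/r$ on this disc, and by $C\omega^{-\kappa/4}/r$ on its vertical diameter. Lemma 3.1 and Cauchy's estimates give

$$\Big\|\frac{d^l}{dt^l}R_{m_j}(it)\Big\|\le Cm_0^{l/2}K\omega^{-\kappa/12}r^{-1}\qquad(0\le l\le q+2).$$

On the support $m_0t^2\ge8$, so the $l$th derivative of the Gaussian factor is at most $Cm_0^{l/2}e^{-j}$. Also $|\psi^{(l)}|\le rm_0^{l/2}$, and the support has measure at most $3/r$. Estimating $H_j$ both directly and after $q+2$ integrations by parts, we get, almost surely for all $v$,

$$|H_j(v)|\le Ce^{-j}K\omega^{-\kappa/12}r^{-1}Q(v/\sqrt{m_0}).$$

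Apply Lemma 3.7 with $m=\ell^2=N-a_j\in[m_0,CjKr^2]$, and sum over $j$. The result is at most $CK^{3/2}\omega^{-\kappa/12}(N^{-1/2}+\Delta^*/r)\Omega(y)$. Since $K=128\log\omega$, the lemma follows. □

Call a real function $U$ a *smooth step* if $U(-\infty)=1$, $U(\infty)=0$, and $U'(v)=\int e^{itv}\psi_U(t)\,dt$ with $\psi_U$ smooth and compactly supported. Then $\psi_U(0)=-1/(2\pi)$, the difference $U-\mathbf 1_{(-\infty,0)}$ decreases faster than every power, and

$$EU(W_N-y)-EU(G-y)=\mathcal E\big(\psi_U(t)/(it),y\big).\tag{3.9}$$

**Lemma 3.9** *For $A,\delta>0$ there are smooth steps $U_-\le\mathbf 1_{(-\infty,0)}\le U_+$ such that $\psi_{U_\pm}$ is supported in $(-A,A)$ and $\int|U_\pm-\mathbf 1_{(-\infty,0)}|\le\pi/A+\delta$.*

*Proof* Choose $0<A'<A$ with $\pi/A'<\pi/A+\delta$. Take a smooth step $U_0$ with $\psi_{U_0}$ supported in $[-A',A']$. Take a Schwartz function $0\le H\le H(0)=1$ with Fourier transform supported there, and $v_0>0$ such that $H\ge1/2$ on $[0,v_0]$.

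Let $h_j$ be the supremum of $|U_0-\mathbf 1_{(-\infty,0)}|$ on $[jv_0,(j+1)v_0]$. These numbers decrease rapidly, so $U_1=U_0+2\sum_jh_jH(\cdot-jv_0)$ is a smooth step that majorizes the indicator.

Beurling's function $\mathcal B$ is entire of exponential type $2\pi$, with $\mathcal B\ge\operatorname{sgn}$ on $\mathbb R$ and $\int(\mathcal B-\operatorname{sgn})=1$ (see [19]). Thus $U_2(v)=\frac12\{1+\mathcal B(-A'v/(2\pi))\}$ is a majorant with excess integral $\pi/A'$. By the Paley-Wiener theorem, the integrable function $U_2-U_1$ has Fourier transform supported in $[-A',A']$.

Consequently $U_+(v)=U_1(v)+H(\epsilon v)\{U_2(v)-U_1(v)\}$ is a majorizing smooth step, and $\psi_{U_+}$ is supported in $|t|\le(1+\epsilon)A'$. Its excess integral tends to $\pi/A'$ as $\epsilon\to0$. Take $\epsilon$ small and set $U_-(v)=1-U_+(-v)$. □

Fix a smooth even $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For dyadic $r_1\le r_2$,

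$$1=\chi(r_2t)+\sum_{r_1\le r<r_2,\ r\text{ dyadic}}\{\chi(rt)-\chi(2rt)\}+\{1-\chi(r_1t)\}.\tag{3.10}$$

This splits (3.9) into a low, a middle and a high part. We also put $\Theta(z)=\sqrt N\{M_N(z/\sqrt N)-e^{z^2/2}\}/z$, an entire function. By Lemma 3.6(i),

$$|\Theta(z)|\le C(1+|z|^2)\qquad(|\operatorname{Re}z|\le\lambda,\ |z|\le\lambda_1\sqrt N).\tag{3.11}$$

**Lemma 3.10** *For every admissible $p$, $\Delta^*\le CN^{-1/2}=C\sqrt{p/n}$.*

*Proof* Let $r_1\ge r_0$ be a dyadic constant, chosen below. Since $\Delta^*\le C$, we may assume that $N$ is large. Let $r_2\in(\sqrt N/(2r_0),\sqrt N/r_0]$ be dyadic.

Take $U_\pm$ from Lemma 3.9 with $A=\delta=1$. Apply (3.9) and (3.10) to $U=U_\pm(\cdot/r_1)$ and $y=u\sqrt N$. Here $\psi_U(t)=\psi_{U_\pm}(r_1t)$, so the high part vanishes. By Lemma 3.8, the middle part is at most $C(N^{-1/2}+\Delta^*/r_1)\Omega(y)$. The low part is

$$N^{-1/2}\int e^{-itu}\psi_{U_\pm}(r_1t/\sqrt N)\chi(r_2t/\sqrt N)\Theta(it)\,dt.$$

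The factor multiplying $e^{-itu}$ is supported in $|t|\le4r_0$. Its derivatives up to order $q$ are bounded, by (3.11) and Cauchy's estimates. So the low part is at most $CN^{-1/2}\Omega(y)$.

Finally, Lemma 3.7 gives $|EU(G-y)-\Phi(u)|\le Cr_1N^{-1/2}\Omega(y)$. Since $F_n(u)$ lies between the two values of $EU(W_N-y)$,

$$\Delta^*\le Cr_1N^{-1/2}+C\Delta^*/r_1,$$

with $C$ independent of $r_1$. Choose $r_1\ge2C$. □

**Lemma 3.11** *Assume (A1)–(A4). Let $x=x_n\in J$ and $\theta_n(x_n)\to\theta$, and let $j_n$ be integers with $j_nb_nf(x_n)\to\Lambda\in(0,\infty)$. Then $V(j_n)\to\Lambda\mu_2$ and $ET_{j_n}^3\to\Lambda\mu_3$. Moreover, locally uniformly in $t$,*

$$\|E(e^{itT_{j_n}}|\mathcal F_0)\|\le\exp\{-\Lambda(2-\cos((1-\theta)t)-\cos(\theta t))\}+o(1).\tag{3.12}$$

*Proof* Let $I=I_{k_0}\cup I_{k_0+1}$, $\pi_n=P(X_0\in I)=O(b_n)$ and $\xi_j(t)=Ee^{it(Y_1+\dots+Y_j)}$. With $\zeta=e^{it(Y_2+\dots+Y_j)}$,

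$$\xi_j-\xi_1\xi_{j-1}=E[(e^{itY_1}-1)(\zeta-E\zeta)].$$

Delete $Y_2,\dots,Y_{g+1}$ from $\zeta$ and use (3.1). The modulus of the right side is then seen to be at most

$$4\sum_{k=1}^gP(X_0\in I,X_k\in I)+4g\pi_n^2+4\pi_n\phi(g).$$

Since $g$ is arbitrary, (A4) shows that $\xi_j-\xi_1\xi_{j-1}=o(b_n)$ uniformly in $j$ and $t$. Hence, locally uniformly,

$$\xi_{j_n}(t)=\xi_1(t)^{j_n}+o(1)\to\exp\{\Lambda(e^{i(1-\theta)t}+e^{i\theta t}-2)\}.$$

So $T_{j_n}$ converges in law to $(1-\theta)\Pi+\theta\Pi'-\Lambda$, where $\Pi,\Pi'$ are independent Poisson variables of mean $\Lambda$.

The sequence $V(j_n)$ is bounded. Otherwise $T_{j_n}^2/V(j_n)$ would tend to $0$ in probability along a subsequence, although it has mean 1 and is uniformly integrable by Lemma 3.2(ii). The same lemma now gives convergence of all moments.

For (3.12), delete $Y_{g+1},\dots,Y_{2g}$ from $Y_1+\dots+Y_{j_n}$. This changes its conditional characteristic function by at most $2\{g\pi_n+\phi(g)\}$. Conditioning on $\mathcal F_g$ bounds the modulus of what remains by $|\xi_{j_n-2g}(t)|+2\phi(g)$. Let $n\to\infty$ and then $g\to\infty$. □

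We can now prove the results of Section 2.

*Proof of Theorem 2.1* If $\tau>n$ or $B_n>1$, the expression in braces in (2.2) is bounded below. Then (2.2) follows from Lemma 3.2(ii) and $V(n)\ge1$.

Otherwise $p=\max(\tau,\lceil nB_n^2\rceil)$ is admissible. If $p=\tau$, then $V(p)\le(20g_0+1)^2$, and Lemma 3.2(iii) gives $p/n\le C/V(n)$. If $p>\tau$, then $p/n\le2B_n^2$. In both cases Lemma 3.10 gives (2.2). □

*Proof of Corollary 2.1* For large $n$ and all $x\in J$, $cb_n\le EY_1^2\le EY_1\le Cb_n$. Since $Y_i\ge0$, we have $V(a)\ge aEY_1^2-a^2(EY_1)^2$. Thus $V(a)\ge c$ for $a=\lfloor c'/b_n\rfloor$ with $c'$ small, whereas $V(g_0)=O(b_n)$. Lemma 3.2(i) yields

$$\tau\le C/b_n.\tag{3.13}$$

So $p=\max(\tau,\lceil nB_n^2\rceil)$ is admissible for large $n$, and Lemma 3.10 gives (2.3).

For (2.4), let $\rho'=\min\{\rho,(1-\beta)/2\}<1/2$ and take $\kappa\le1/2-\rho'$. Then $B_n=O(n^{-\rho'})$. □

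*Proof of Theorem 2.2* If $\kappa\le1/2-\gamma$, then $B_n\le a_n$, and the upper bound follows from (2.3). For the lower bound we construct a pairwise independent sequence with positive triple correlations.

*Step 1: a law for $\nu\ge3$ signs.* Let $e_1,\dots,e_\nu$ be independent fair signs. Put $t=1/(2\sqrt\nu)$ and

$$H_t=\frac{\sin(t(e_1+\dots+e_\nu))}{\sqrt\nu\,\sin t\,\cos^{\nu-1}t},\qquad\Gamma_\nu=\frac{H_t-H_{2t}}{4\pi}.$$

The denominators of $H_t$ and $H_{2t}$ are at least $1/(2\pi)$, so $|\Gamma_\nu|\le1$. Direct computation gives $E(e_1H_t)=\nu^{-1/2}$ and $E(e_1e_2e_3H_t)=-\nu^{-1/2}\tan^2t$, and likewise with $2t$. As $\Gamma_\nu$ is odd and $\tan2t\ge2\tan t$,

$$E\Gamma_\nu=E(e_1\Gamma_\nu)=E(e_1e_2\Gamma_\nu)=0,\qquad E(e_1e_2e_3\Gamma_\nu)\ge c\nu^{-3/2}.\tag{3.14}$$

*Step 2: the sequence.* Choose $4\le n_1<n_2<\cdots$ with $a_{n_1}\le1$, $b_{n_1}\le1/4$, $a_{n_{j+1}}\le a_{n_j}/2$ and $b_{n_{j+1}}\le b_{n_j}/2$. Set

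$$\ell_j=\lfloor n_j/2\rfloor,\qquad\delta_j=a_{n_j}/6,\qquad A_j=[b_{n_j}/2,b_{n_j}).$$

Let $Z_i$ be independent, with a continuous density supported in $[-1,1]$ and equal to 1 on $[-1/4,1/4]$. For each $j$, give each integer a $j$-mark with probability $1/\ell_j$. All these choices are independent.

A *$j$-window* is a set of $\ell_j$ consecutive integers of which only the last has a $j$-mark. Its *group* consists of its elements $i$ with $Z_i\in A_j$. Distinct $j$-windows are disjoint, and so are the sets $A_j$. Hence all groups are disjoint.

Given the $Z_i$ and the marks, draw signs $e_i$ independently for different groups. On a group of level $j$ and size $\nu\ge3$, use the density $1+\delta_j\Gamma_\nu$ with respect to fair signs. All other signs are independent and fair. Let $X_i=Z_i$ if $e_i=1$, and $X_i=Z_i+3$ otherwise.

The sequence is stationary. By (3.14) it is pairwise independent, and its density is continuous and equals $1/2$ near $0$. So (A2) and (A4) hold.

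*Step 3: mixing.* Fix $k\ge1$ and put $k'=\lfloor k/2\rfloor$. Let $P'$ be the law obtained by using fair signs on the group of every window that contains both $k'$ and $k'+1$. Under $P'$, the sequences $(X_i)_{i\le k'}$ and $(X_i)_{i>k'}$ are independent.

There is at most one such window for each $j$, and it can meet $\{i\le0\}\cup\{i>k\}$ only if $n_j>k$. Put $\delta=\sum_{n_j>k}\delta_j\le\min(a_k,1)/3$. On events determined by the $X_i$ with $i\le0$ or $i>k$, we therefore have $(1-\delta)P'\le P\le(1-\delta)^{-1}P'$.

For $A\in\mathcal F_0$ and $B\in\sigma(X_i,i>k)$ this gives $P(A\cap B)\ge(1-\delta)^3P(A)P(B)$. Applying it also to the complement of $B$, we get $\phi(k)\le3\delta\le a_k$.

*Step 4: the third moment.* Let $n=n_j$ be large. At $x=0$, $S_n$ is the standardized number of observations in $[-b_n,b_n)$. By (3.14), this number has variance $nb_n(1-b_n)$ and third central moment

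$$nb_n(1-b_n)(1-2b_n)+\frac18\sum_{i,i',i''\text{ distinct}}E\big[e_ie_{i'}e_{i''};\ Z_i,Z_{i'},Z_{i''}\in[-b_n,b_n)\big].$$

Given the $Z_i$ and the marks, a triple contributes zero unless it lies in one group, and then its contribution is nonnegative.

The range $[1,n]$ contains at least $\ell_j$ intervals of $\ell_j$ integers. Each is a $j$-window with probability at least $1/(e\ell_j)$. Its group size $\nu$ is then binomial with mean $\ell_j|A_j|\ge cnb_n$, and the group contributes at least $c\delta_j\nu^{3/2}$ when $\nu\ge3$. Therefore

$$ES_n^3\ge cr_n,\qquad r_n:=(nb_n)^{-1/2}+a_n.$$

On the other hand, (2.3) with $q=4$ gives, for every $A>0$,

$$ES_n^3=3\int u^2\{\Phi(u)-F_n(u)\}\,du\le2A^3\Delta_n(0)+Cr_n/A.$$

A large fixed $A$ yields (2.5).

In the polynomial case take $n_j=K^j$ with a large integer $K$, and $A_j=[c_0n_j^{-\beta}/2,c_0n_j^{-\beta})$ with small $c_0$. For $n_j\le n\le n_{j+1}$ we have $A_j\subset[0,b_n)$, $\ell_j|A_j|\ge cnb_n$ and $\delta_j\ge a_n/6$. So Step 4 applies to every large $n$. □

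*Proof of Theorem 2.3* Take $p=\lceil\Lambda_0/(b_nf(x_n))\rceil$ with a large constant $\Lambda_0$. By (3.13) and the hypothesis on $B_n$, $p$ is admissible for large $n$, $N\to\infty$ and $\eta\to0$. We use the lemmas with $q=0$. In particular, $\Delta^*\le CN^{-1/2}$.

*Step 1: cumulants.* For a fixed integer $m$, Lemma 3.11 gives $V(mp)\to\Lambda_0m\mu_2$. Lemma 3.5(i) gives $|V(mp)/(ms^2)-1|\le Cm^{-1/2}$. Letting $n\to\infty$ and then $m\to\infty$, we find $s\to s_*:=\sqrt{\Lambda_0\mu_2}$. Hence $V(n)=Ns^2\sim\mu_2\nu_n$.

Put $\alpha=\mu_3/(6\mu_2s_*)$. For fixed dyadic $L_0$, Lemma 3.11 gives $c_3(a)/a=EW_a^3/(6a)\to\alpha$ uniformly in $a\in[L_0,2L_0]$. The two bounds in (3.8) give

$$\sum_{L_0\le L\le N,\ L\text{ dyadic}}\varepsilon(L)^{1/3}\le C(\sqrt\eta+L_0^{-1/2})^{1/6}.$$

Since $L_0$ is arbitrary, Lemma 3.5(ii) shows that $c_3(N)/N\to\alpha$. For $l\ge4$, the same lemma with $L_0=1$ and the second bound in (3.8) give

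$$|c_l(N)|N^{-(l-1)/2}\le C(4/\lambda)^l(\eta^{1/6}+N^{-1/6}).$$

As $c_2(N)=N/2$, it follows that $\Theta(z)\to\alpha z^2e^{z^2/2}$ for $|z|\le\lambda_1$. By (3.11) and Vitali's theorem, the convergence is locally uniform in the strip $|\operatorname{Re}z|<\lambda$.

*Step 2: smooth steps.* Let $U$ be a smooth step with $\psi_U$ supported in $|t|<2\pi s_*/h$, where $1/0=\infty$. We claim that, uniformly in $y=u\sqrt N$,

$$\sqrt N\{EU(W_N-y)-EU(G-y)\}=\alpha(1-u^2)\Phi'(u)+o(1).\tag{3.15}$$

Use (3.9) and (3.10) with a fixed dyadic $r_1\ge r_0$ and a dyadic $r_2\in(\sqrt N/(2r_1),\sqrt N/r_1]$, and multiply each part by $\sqrt N$. By Step 1, the low part is

$$\int e^{-itu}\psi_U(t/\sqrt N)\chi(r_2t/\sqrt N)\Theta(it)\,dt=\alpha(1-u^2)\Phi'(u)+O(1/r_1)+o(1).$$

By Lemma 3.8, the middle part is $O(r_1^{-2\kappa/13})$, with a constant depending on $U$.

For the high part put $\psi(t)=\psi_U(t)\{1-\chi(r_1t)\}/(it)$. Its support is a compact subset of $0<|t|<2\pi s_*/h$, so the Gaussian term is exponentially small in $N$. The function $2-\cos((1-\theta)t)-\cos(\theta t)$ is positive for $0<|t|<2\pi/h$. By (3.12) there is therefore $c'>0$ such that, for each fixed integer $m$ and all large $n$,

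$$\|E_0e^{itW_m}\|\le2e^{-c'm}$$

on a fixed neighbourhood of the support of $\psi$.

For large $m$, apply Lemma 3.1 and (3.4) on discs of radius $\lambda/\sqrt m$. Cauchy's estimates and two integrations by parts give

$$\Big|\int e^{itv}\psi(t)E_{N-m}e^{itW(N-m,N)}\,dt\Big|\le C'e^{-c'm/3}Q(v/\sqrt m),$$

with $C'$ independent of $m$. Put $v=W_{N-m}-y$ and use Lemma 3.7. The high part is then at most $C''\sqrt m\,e^{-c'm/3}+o(1)$. Letting $n$, $m$ and $r_1$ tend to infinity, in this order, proves (3.15).

*Step 3: conclusion.* Take $U_\pm$ from Lemma 3.9 with $A=2\pi s_*/h$, or with $A$ arbitrarily large if $h=0$. Since $\Phi'$ is Lipschitz,

$$\sqrt N|EU_\pm(G-y)-\Phi(u)|\le(\pi/A+\delta)\Phi'(u)+O(N^{-1/2}).$$

Combine this with (3.15) and $EU_-(W_N-y)\le F_n(u)\le EU_+(W_N-y)$. Multiply by $s_*$ and note that $s_*\sqrt N\sim\sqrt{\mu_2\nu_n}$. Since $\delta$ is arbitrary, (2.6) follows.

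Both $\Phi'(u)$ and $|1-u^2|\Phi'(u)$ are largest at $0$. So, for any $\theta$, (2.6) shows that the right side of (2.7) bounds $\limsup\sqrt{\nu_n}\Delta_n(x_n)$. For irrational $\theta$, taking $u=0$ gives the matching lower bound.

Suppose that $\theta_n(x_n)=\theta$ is rational. Then $\sum Y_i\in h\mathbb Z$, so $F_n$ is constant on an interval $(u_n,u_n+h/\sqrt{V(n)})$ with $u_n\to0$. Apply the lower bound in (2.6) at the right end of this interval, and compare with $\Phi$ at the left end. This gives

$$\sqrt{V(n)}\,\Delta_n(x_n)\ge\Big(\frac{\mu_3}{6\mu_2}-\frac h2+h\Big)\Phi'(0)+o(1),$$

which proves (ii).

Finally, $\mu_3\le\mu_2^{3/2}$ and $h\le\max(\theta,1-\theta)\le\mu_2^{1/2}$. Thus the right side of (2.7) never exceeds $2/(3\sqrt{2\pi})$. Passing to subsequences along which $\theta_n(x_n)$ converges gives the upper bound in (iii). For large $n$, $J$ contains a bin midpoint, where $\theta_n=0$, and (ii) gives the lower bound. □
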